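\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eff}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ilin}{I_{\mathrm{lin}}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Sharp Efficiency Bounds and Orthogonal Propensity Scores under Proportional Hazards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The precision of a covariate-adjusted hazard ratio, and the need to debias it, both depend on how treatment was assigned. We study this dependence in the Cox model with log-hazard ratio $\theta_0$ and unrestricted baseline hazard and covariate effect. Censoring may depend on the covariates but is the same in both arms. We prove that a propensity score with values in $[c_0,1-c_0]$ retains at least the fraction
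\[
\frac{c_0(1-c_0)(1+e^{|\theta_0|/2})^2}{c_0+(1-c_0)e^{|\theta_0|}}
\]
of the information of the best possible experiment, adaptive experiments included. The constant is sharp for every covariate distribution. Hence the fair coin is the unique maximin propensity score, and no design improves on its information by a factor above $1+\tanh^2(\theta_0/4)$, which is less than $1.03$ at hazard ratio $2$. Orthogonality behaves differently. Outside two trivial cases, randomization does not make the treatment score Neyman orthogonal to the covariate effect. For each treated fraction, exactly one propensity score does. It is the fixed point of an explicit contraction, and its efficiency can be arbitrarily low.
\end{abstract}

\textit{Running title}: Efficient and orthogonal propensity scores

\section{Introduction}\label{sec:intro}

Hazard ratios adjusted for baseline covariates are reported routinely in clinical trials, disease registries and studies of unemployment duration. The benchmark for all such studies is assignment by a fair coin. In homoscedastic partially linear regression the coin has two exact properties. It maximizes the information on the treatment coefficient, and it makes the treatment score insensitive to errors in the fitted covariate effect. Neither property is automatic for survival outcomes. An effective treatment changes who remains at risk, so the two arms drift apart in size and composition even if they were identical at baseline.

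\citet{fan2026} recently proposed HSCI, a method for inference on the treatment effect in a high-dimensional Cox model. They assume strict overlap and subtract from the treatment score a linear combination of the covariate scores, with coefficient vector $\mu_{a0}$. To estimate that vector, their Lemma 1 expresses the Cox information matrix through the propensity score and the two potential counting processes. The same formula can be read as a map from assignment mechanisms to information matrices, which suggests two questions. \textit{How much} information does overlap guarantee, compared with the best experiment on the same population? And \textit{which} assignment mechanisms, if any, make $\mu_{a0}$ vanish?

We answer both questions, for covariates of any dimension and distribution. There are two obstacles. The efficient information has no closed form, because the unknown baseline hazard links subjects with different covariates. Also, overlap at baseline does not persist: the odds of treatment among comparable survivors can tend to zero during follow-up, so the sharp bound cannot be obtained by comparing designs one risk set at a time.

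\subsection{Our contributions}

First, we determine the worst-case efficiency of every propensity score (Theorem \ref{thm:eff}). It depends only on the overlap constant and the hazard ratio, and it is approached when events are rare. Thus no amount of prognostic heterogeneity, follow-up or covariate-dependent censoring makes a design less efficient than in the elementary comparison of two Poisson counts. The fair coin is uniquely maximin, with efficiency $\{1+\sech(\theta_0/2)\}/2$. The benchmark covers covariate-adaptive and response-adaptive designs with arbitrary estimators (Theorem \ref{thm:adapt}).

Second, we show that a parametric model for the covariate effect changes the order of the answer. The largest relative gain over the coin is $\theta_0^2/16+O(\theta_0^4)$ when that effect is unrestricted. It is $|\theta_0|/4+O(\theta_0^2)$ when the design may exploit a linear model (Proposition \ref{prop:lin}).

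Third, we prove that each treated fraction corresponds to exactly one propensity score under which the ordinary Cox score is orthogonal to all covariate effects (Theorem \ref{thm:orth}). The first-order sensitivity of the Cox score is comparable to the distance from this propensity score, which is in general not constant. For every $\theta_0\neq0$, this orthogonal design can lose almost all of the information (Proposition \ref{prop:price}).

\subsection{Related works}

The closest predecessor of Theorem \ref{thm:eff} is \citet{kalish1988}, who compared balanced and optimal allocation over a range of hypothetical survival trials and found balance very efficient. The formula of \citet{schoenfeld1983} makes balance optimal under local alternatives to $\theta_0=0$. Away from the null, \citet{zhang2007} derived response-adaptive allocations for parametric survival models, \citet{konstantinou2015} studied optimal designs for the partial likelihood, and \citet{yung2025} examined the allocation that maximizes the power of the log-rank test. For two Poisson counts, our constant is a classical calculation with the allocation of \citet{neyman1934}. Our contribution is the proof that it bounds every Cox model. We know of no earlier sharp bound that holds uniformly over covariate effects, censoring laws and covariate-dependent assignments.

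The information in the partly linear Cox model was described as a projection by \citet{sasieni1992}. Efficient estimators under structural assumptions were given by \citet{huang1999} and \citet{zhong2022}. For average treatment effects, \citet{hahn2011} optimized an explicit efficiency bound over the propensity score, and \citet{armstrong2022} showed that sequential designs cannot beat the optimized bound. Theorem \ref{thm:adapt} applies the latter principle to the hazard ratio.

It is well known that randomized arms lose comparability among survivors \citep{gail1984,aalen2015}. Orthogonality is usually restored by changing the parametrization \citep{cox1987} or the score \citep{chernozhukov2018,fan2026}, whereas we change the assignment. Recent weighting methods for Cox regression \citep{zhao2026,zhang2026} take the assignment as given and target marginal hazard ratios. Our fixed-point proof is a quantitative form of the observation of \citet{crandall1980} that a map preserving both order and integrals is nonexpansive in $L^1$.

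Sections \ref{sec:model} and \ref{sec:info} define the model and the two criteria. Section \ref{sec:theory} states the results, Section \ref{sec:num} tabulates the bound, and Section \ref{sec:disc} discusses its scope. The proofs are in the Supplementary Material.

\medskip
\noindent\textit{Notation}. All functions are measurable, and functions of $Z$ that agree almost surely are identified. We write $\|u\|_1=\E|u(Z)|$, and $\|u\|_\infty$ for the supremum norm. Time integrals are over $[0,\tau]$. A constant propensity score is denoted by its value, and $\rho=e^{|\theta_0|}$.

\section{Model setting}\label{sec:model}

Let $Z$ be the covariates and $D\in\{0,1\}$ the treatment. The propensity score is $m(z)=P(D=1\mid Z=z)$, and we put $m_1=m$ and $m_0=1-m$. The failure time $T$ and the censoring time $C\in[0,\tau]$, where $\tau\le\infty$, are independent given $(D,Z)$. We observe $Z$, $D$, $X=\min(T,C)$ and the indicator $\delta$ of an observed failure. The hazard of $T$ is
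\begin{equation}\label{eq:cox}
\lambda_T(t\mid D,Z)=\lambda_0(t)\exp\{D\theta_0+g(Z)\},
\end{equation}
where $g$ is real valued and $\Lambda_0(t)=\int_0^t\lambda_0(s)\,ds$ is finite for finite $t$. The model of \citet{fan2026} has $g(z)=z^\top\beta_0$. Assignment is ignorable, so changing $m$ affects neither the law of $Z$ nor the law of $(T,C)$ given $(D,Z)$.

Write $G_d(t\mid z)=P(C\ge t\mid D=d,Z=z)$. With respect to $d\Lambda_0$, an observed failure in arm $d$ has subdensity and total probability
\[
f_d(t\mid z)=e^{d\theta_0+g(z)}\exp\{-\Lambda_0(t)e^{d\theta_0+g(z)}\}G_d(t\mid z),
\qquad p_d(z)=\int f_d(t\mid z)\,d\Lambda_0(t).
\]
The probability of observing a failure under the fair coin is $\bar p=\E\{p_0(Z)+p_1(Z)\}/2$.

\section{Cox information as a function of the propensity score}\label{sec:info}

\subsection{Efficiency of a propensity score}

For a function $u$ of time, let
\[
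Q_d(u\mid z)=\int\{d-u(t)\}^2f_d(t\mid z)\,d\Lambda_0(t).
\]
When $\lambda_0$ and $g$ are unrestricted, the efficient information on $\theta_0$ is \citep{sasieni1992}
\begin{equation}\label{eq:I}
I(m)=\inf_{h,a}\ \E\sum_{d=0}^1m_d(Z)\,Q_d\{h+a(Z)\mid Z\}.
\end{equation}
Here $h$ and $a$ range over the bounded functions of $t$ and of $z$, respectively. We take \eqref{eq:I} as the definition of $I(m)$.

The quantities of \citet{fan2026} arise by restricting $a$. With $a=0$ the infimum is their $\Sigma_{\theta\theta}$, and it is attained at their risk-set average of $D$,
\begin{equation}\label{eq:U}
U_m=\frac{A}{A+B},\qquad A(t)=\E\{m_1(Z)f_1(t\mid Z)\},\quad B(t)=\E\{m_0(Z)f_0(t\mid Z)\}.
\end{equation}
With $a(z)=z^\top\mu$ and $Z$ square integrable, the infimum over $h$ is a quadratic form in their information matrix $\Sigma$. If $\Sigma_{\beta\beta}$ is invertible, it is minimized at $\mu_{a0}=\Sigma_{\beta\beta}^{-1}\Sigma_{\beta\theta}$, with value
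\[
\Ilin(m)=\Sigma_{\theta\theta}-\Sigma_{\theta\beta}\Sigma_{\beta\beta}^{-1}\Sigma_{\beta\theta}.
\]
This is the reciprocal of the limiting variance stated for HSCI. We have $I(m)\le\Ilin(m)\le\Sigma_{\theta\theta}$. The first inequality is an equality when $Z$ consists of the indicators of finitely many strata. It also becomes one in the limit when $Z$ is enlarged by transformations whose span is dense in $L^2$.

The best attainable information is
\begin{equation}\label{eq:Istar}
I^*=\max_{0\le m\le1}I(m)=\inf_{h,a}\ \E\max_{d=0,1}Q_d\{h+a(Z)\mid Z\}.
\end{equation}
The second equality is the minimax theorem of \citet{sion1958}. Indeed, the objective in \eqref{eq:I} is convex and continuous in $(h,a)$, and it is affine and continuous in $m$ on a weakly compact convex subset of $L^2$. We call $I(m)/I^*$ the \textit{efficiency} of $m$. The competing design may depend on the true $\theta_0$, $g$, $\lambda_0$ and censoring law, and need not satisfy overlap.

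\subsection{Orthogonality of a propensity score}

Define
\begin{equation}\label{eq:Gamma}
\Gamma_m(z)=m(z)\int(1-U_m)f_1(\cdot\mid z)\,d\Lambda_0-\{1-m(z)\}\int U_mf_0(\cdot\mid z)\,d\Lambda_0.
\end{equation}
If $g$ is replaced by $g+xa$ in the population partial likelihood score for $\theta$, the derivative of that score at $x=0$ is $-\E\{a(Z)\Gamma_m(Z)\}$. Thus $\|\Gamma_m\|_1$ is the largest first-order sensitivity over $\|a\|_\infty\le1$. In the linear model, $\Sigma_{\beta\theta}=\E\{Z\Gamma_m(Z)\}$.

We call $m$ \textit{orthogonal} if $\Gamma_m=0$. In that case $\mu_{a0}=0$, whichever transformations of $Z$ are added to the model. By the normal equations for \eqref{eq:I}, orthogonality is equivalent to $I(m)=\Sigma_{\theta\theta}$, which says that not knowing $g$ costs no information. We shall construct orthogonal propensity scores by iterating
\[
\T m=m-\Gamma_m/2.
\]

\section{Theoretical properties}\label{sec:theory}

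\subsection{Technical conditions}

\begin{condition}\label{con:cens}
The censoring laws satisfy $G_0=G_1=:G$, and $\bar p>0$.
\end{condition}

\begin{condition}\label{con:bdd}
The function $g$ is bounded, $0<\Lambda_0(\tau)<\infty$, and $\inf_zG(\tau\mid z)>0$.
\end{condition}

Condition \ref{con:cens} allows administrative censoring, dropout that depends on the covariates in any way, and complete follow-up. It is the only condition on the model needed for the efficiency results. Condition \ref{con:bdd} is used only for orthogonality. It provides constants with $0<\underline f\le f_d(t\mid z)\le\bar f<\infty$ for all $d$, $z$ and $t\le\tau$.

\subsection{Sharp efficiency bounds}

We first compare $I(m)$ with a quantity that involves only event probabilities. Let $H_m=\{1/(m_0p_0)+1/(m_1p_1)\}^{-1}$, with $H_m=0$ if either product vanishes.

\begin{proposition}\label{prop:sand}
Under Condition \ref{con:cens}, every propensity score satisfies
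\[
\sech^2(\theta_0/2)\,\E H_m(Z)\le I(m)\le\E H_m(Z).
\]
For the fair coin,
\begin{equation}\label{eq:coin}
\frac{\bar p}{4\cosh^2(\theta_0/2)}\le I(1/2)\le\Sigma_{\theta\theta}\le\frac{\bar p}{4}.
\end{equation}
\end{proposition}

By Proposition \ref{prop:sand}, Schoenfeld's variance, four divided by the number of events, understates the adjusted asymptotic variance by a factor of at most $\cosh^2(\theta_0/2)$. This holds for any number of covariates with effects of any size. The bounds are too wide, however, to compare designs sharply. For that purpose define, for $0\le c\le1/2$,
\begin{equation}\label{eq:Eff}
\Eff(c,\theta)=\frac{c(1-c)(1+e^{|\theta|/2})^2}{c+(1-c)e^{|\theta|}}.
\end{equation}

\begin{theorem}\label{thm:eff}
\textup{(i)} Suppose that Condition \ref{con:cens} holds and that $c_0\le m\le1-c_0$ for some $c_0\in(0,1/2]$. Then
\[
I(m)\ge\Eff(c_0,\theta_0)\,I^*.
\]
In particular, $I^*\le\{1+\tanh^2(\theta_0/4)\}\,I(1/2)$.

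\noindent\textup{(ii)} Fix the law of $Z$, a propensity score $m$ and $\bar\theta\ge0$, and let $c=\essinf\min\{m(Z),1-m(Z)\}$. Over all models that satisfy Condition \ref{con:cens} and $|\theta_0|\le\bar\theta$,
\[
\inf\frac{I(m)}{I^*}=\Eff(c,\bar\theta).
\]
Consequently, $m=1/2$ is the unique maximizer of the worst-case efficiency.
\end{theorem}

Theorem \ref{thm:eff} is our main result. It converts the overlap constant of an observational study into an exact guarantee relative to the ideal experiment. The proof multiplies the baseline direction $h$ in \eqref{eq:I} by a constant that depends only on $c_0$ and $\theta_0$. After this step the two arms can be compared separately at each covariate value, although all values share one baseline hazard.

We next allow assignment to depend on accumulating data. In an \textit{adaptive design}, $Z_1,\dots,Z_n$ are independent copies of $Z$. The treatment $D_i$ is any function of all $n$ covariates, an independent randomization, and $(D_j,X_j,\delta_j)_{j<i}$. Given these variables, $(X_i,\delta_i)$ follows the model at $(D_i,Z_i)$. For bounded $h$ and $a$, let $\E_x$ denote expectation when the parameters in \eqref{eq:cox} are $(\theta_0+x,\ \lambda_0e^{-xh},\ g-xa)$.

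\begin{theorem}\label{thm:adapt}
Under Condition \ref{con:cens}, for every $\gamma>0$ there are bounded $h$ and $a$ with the following property. For every $b>0$ and every sequence of adaptive designs and estimators $\hat\theta_n$,
\[
\liminf_{n\to\infty}\ \sup_{|x|\le b/\sqrt n}n\,\E_x(\hat\theta_n-\theta_0-x)^2\ \ge\ \frac{1}{I^*+\gamma+10/b^2}.
\]
\end{theorem}

Letting $b\to\infty$ and $\gamma\to0$ shows that the local minimax risk of any adaptive design is at least $1/I^*\ge\Eff(1/2,\theta_0)/I(1/2)$. With finitely many strata, for example, $1/I(1/2)$ is the variance of the ordinary Cox estimator under simple randomization. Stratified randomization, matching and response-adaptive allocation can lower it by at most the fraction $\{1-\sech(\theta_0/2)\}/2$.

A design can gain more if it relies on linearity of $g$. Let $L(\theta)$ be the supremum of $\Ilin(m)/\Ilin(1/2)$ over all $m$ and all linear Cox models with square-integrable covariates that satisfy Condition \ref{con:cens} and $\theta_0=\theta$.

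\begin{proposition}\label{prop:lin}
Let $\omega(\theta)=8\big(\sqrt2+\sqrt{1+e^{-|\theta|}}\big)^{-2}$. Then $\omega(\theta)\le L(\theta)\le\omega(\theta)\cosh^2(\theta/2)$. Hence $L(\theta)=1+|\theta|/4+O(\theta^2)$ as $\theta\to0$.
\end{proposition}

The design behind the lower bound is deterministic. It gives the higher-hazard arm to subjects who seldom fail and the other arm to subjects who fail in any case. It then uses the linear model to compare the two groups. Theorem \ref{thm:eff} shows that the first-order gain disappears once the covariate effect is left unrestricted.

\subsection{Existence and uniqueness of orthogonal propensity scores}

\begin{theorem}\label{thm:orth}
Suppose that Conditions \ref{con:cens} and \ref{con:bdd} hold. Fix $\pi\in(0,1)$ and let $\xi=\Lambda_0(\tau)\underline f^2/(2\bar f)\in(0,1/2]$.

\noindent\textup{(i)} Exactly one orthogonal propensity score $m_\pi^\perp$ has mean $\pi$. Its odds lie within a factor $(\bar f/\underline f)^2$ of $\pi/(1-\pi)$, so it satisfies strict overlap.

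\noindent\textup{(ii)} For every propensity score $m$ with mean $\pi$ and every integer $k\ge0$,
\[
\|\T^km-m_\pi^\perp\|_1\le(1-\xi)^k,\qquad
2\xi\|m-m_\pi^\perp\|_1\le\|\Gamma_m\|_1\le4\|m-m_\pi^\perp\|_1.
\]

\noindent\textup{(iii)} The function $m_\pi^\perp$ is constant if and only if $\theta_0=0$ or $g(Z)$ is almost surely constant. In all other cases, the constant propensity score $\pi$ has $\theta_0\,\E\{g(Z)\Gamma_\pi(Z)\}<0$.
\end{theorem}

For the purpose of orthogonality, $m_\pi^\perp$ is therefore the Cox counterpart of randomization. In the linear model, part (iii) gives $\theta_0\beta_0^\top\Sigma_{\beta\theta}<0$, so the HSCI correction is nonzero even in a randomized trial. If censoring does not depend on $Z$, then \eqref{eq:Gamma} shows that $m_\pi^\perp$ is a function of $g(Z)$ alone, and it involves only the active covariates.

\begin{proposition}\label{prop:price}
For every $\theta_0\ne0$, the infimum of $I(m_{1/2}^\perp)/I(1/2)$ over models satisfying Conditions \ref{con:cens} and \ref{con:bdd} is zero. This holds already with one binary covariate, where $I=\Ilin$.
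\end{proposition}

Thus the two properties that the coin has in linear regression separate under proportional hazards. The coin stays nearly optimal, while the only orthogonal design with the same treated fraction can be almost uninformative. This supports correcting the score, as HSCI does, over seeking orthogonality by design.

\section{Numerical illustration}\label{sec:num}

Table \ref{tab} evaluates \eqref{eq:Eff}. Its second row covers $2{:}1$ randomization, and its third covers an observational study with propensity scores in $[0.1,0.9]$. At hazard ratio $2$ or $1/2$, no design can save more than $2.9\%$ of the subjects that a fair coin needs for a given asymptotic variance. In contrast, $\omega(\log2)\approx1.149$, so a design that relies on a linear model can gain about $15\%$ in information.

\begin{table}[h]
\centering
\caption{Sharp lower bound $\Eff(c_0,\theta_0)$ on efficiency, rounded to three decimals.}\label{tab}
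\vspace{2mm}
\begin{tabular}{lcccccc}
\toprule
$e^{|\theta_0|}$ & 1 & 1.5 & 2 & 3 & 4 & $\infty$\\
\midrule
$c_0=1/2$  & 1.000 & 0.990 & 0.971 & 0.933 & 0.900 & 0.500\\
$c_0=1/3$  & 0.889 & 0.825 & 0.777 & 0.711 & 0.667 & 0.333\\
$c_0=1/10$ & 0.360 & 0.307 & 0.276 & 0.240 & 0.219 & 0.100\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

We have found the exact worst-case efficiency of every propensity score for the conditional hazard ratio, and we have identified the orthogonal propensity score for each treated fraction. Our criterion is asymptotic variance per enrolled subject. Unequal costs or the welfare of participants may favor other allocations. The function $m_\pi^\perp$ depends on unknown parameters, so it serves as a reference point for bias and is not a ready-made design. For linear covariate effects, Proposition \ref{prop:lin} is sharp only to first order in $\theta_0$. The exact value of $L(\theta)$ remains open, as does the analogue of Theorem \ref{thm:eff} for several arms.

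\newpage
\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{center}{\bf\Large Supplementary Material}\end{center}

Section \ref{sec:proofs} proves the theorems and propositions, using two self-contained lemmas from Section \ref{sec:lemmas}. Exchanging the arms replaces $(\theta_0,\lambda_0,m)$ by $(-\theta_0,e^{\theta_0}\lambda_0,1-m)$. It changes the sign of $\Gamma_m$ and leaves the information quantities unchanged. We therefore take $\theta_0\ge0$, so that $\rho=e^{\theta_0}$, wherever the sign matters. When $z$ is fixed we omit it from the notation. Note that $p_0(z)=0$ if and only if $p_1(z)=0$, and that such $z$ contribute nothing to \eqref{eq:I} or \eqref{eq:Istar}.

For fixed $z$ with $p_0>0$ and a bounded function $h$, put
\[
\bar h_d=\frac1{p_d}\int hf_d\,d\Lambda_0,\qquad V_d=\int(h-\bar h_d)^2f_d\,d\Lambda_0,\qquad\Delta=\bar h_1-\bar h_0.
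\]
Given weights $w_0,w_1>0$, put
\begin{equation}\label{eq:not}
H=\Big(\frac1{w_0p_0}+\frac1{w_1p_1}\Big)^{-1},\quad W=w_0V_0+w_1V_1,\quad R=\frac{p_1}{p_0},\quad K=\frac{R(1+\rho)^2}{\rho(1+R)^2}.
\end{equation}
Expanding squares gives, for real $s$ and $b$,
\begin{align}
Q_d(sh+b)&=p_d(d-s\bar h_d-b)^2+s^2V_d,\label{eq:Qd}\\
\min_b\sum_dw_dQ_d(sh+b)&=H(1-s\Delta)^2+s^2W.\label{eq:minb}
\end{align}

\section{Proofs of Theorems \ref{thm:eff}--\ref{thm:orth} and Propositions \ref{prop:sand}--\ref{prop:price}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:eff}}

We first reduce part (i) to an inequality at a single covariate value, and then prove that inequality. The last step treats rare events and gives part (ii). Set
\begin{equation}\label{eq:kappa}
\epsilon=\frac{c_0}{1-c_0}\in(0,1],\qquad\kappa=\frac{\sqrt{\rho+\epsilon}}{1+\sqrt\rho}\in(0,1),\qquad\eta=\frac1\kappa-1.
\end{equation}
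Then $\Eff(c_0,\theta_0)=c_0/\kappa^2$.

\medskip
\textbf{Step 1}. It suffices to show that, for every bounded $h$ and every $z$ with $p_0>0$,
\begin{equation}\label{eq:point}
\min_b\max_dQ_d(\kappa h+b)\le\frac{\kappa^2}{c_0}\min_b\sum_dm_dQ_d(h+b).
\end{equation}
Indeed, by \eqref{eq:Qd} the minimizer $a'(z)$ on the left is unique and depends continuously on the coefficients of the two quadratics, so it is measurable. It lies between $-\kappa\bar h_0$ and $1-\kappa\bar h_1$, so it is bounded. Put $a'=0$ where $p_0=0$. For every bounded $a$, \eqref{eq:Istar} and \eqref{eq:point} give
\[
I^*\le\E\max_dQ_d\{\kappa h+a'(Z)\mid Z\}\le\frac{\kappa^2}{c_0}\,\E\sum_dm_d(Z)Q_d\{h+a(Z)\mid Z\}.
\]
Taking the infimum over $(h,a)$ proves the first claim of part (i). The second follows from $1/\Eff(1/2,\theta_0)=2(1+\rho)/(1+\sqrt\rho)^2=1+\tanh^2(\theta_0/4)$.

\medskip
\textbf{Step 2}. To prove \eqref{eq:point}, use the weights $w_d=m_d/c_0\ge1$ in \eqref{eq:not}, and let
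\[
x=1-\Delta,\qquad y=\sqrt{W/H},\qquad S=Hx^2+W=H(x^2+y^2).
\]
By \eqref{eq:minb}, the right side of \eqref{eq:point} is $\kappa^2S$. Also $V_0+V_1\le W\le S$. By \eqref{eq:Qd}, the set of $b$ with $Q_d(\kappa h+b)\le\kappa^2S$ is the closed interval with center $d-\kappa\bar h_d$ and radius $\kappa\sqrt{(S-V_d)/p_d}$. The distance between the two centers is $|1-\kappa\Delta|=\kappa|x+\eta|$. Hence \eqref{eq:point} is equivalent to
\begin{equation}\label{eq:meet}
|x+\eta|\le\sqrt{\frac{S-V_0}{p_0}}+\sqrt{\frac{S-V_1}{p_1}}.
\end{equation}

We bound the right side from below. With $S$ and $W$ held fixed, it is a concave function of $(V_0,V_1)$ on the triangle $\{V_0,V_1\ge0,\ V_0+V_1\le W\}$. It is therefore at least its smallest value at a vertex. Since $p_0\le p_1$ by Lemma \ref{lem:aff}(i), that vertex is $(W,0)$, where the value is $|x|\sqrt{H/p_0}+\sqrt{S/p_1}$.

Next, $1/H=c_0/\{(1-m)p_0\}+c_0/(mp_1)$ is convex in $m\in[c_0,1-c_0]$. Its values at the endpoints are $\epsilon/p_0+1/p_1$ and $1/p_0+\epsilon/p_1$, and the second is the larger. Thus $H\ge p_1/(R+\epsilon)$. With $\alpha=\sqrt{R/(R+\epsilon)}$, the right side of \eqref{eq:meet} is at least
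\begin{equation}\label{eq:lower}
\alpha|x|+\sqrt{\frac{x^2+y^2}{R+\epsilon}}.
\end{equation}

For the left side, write $x+\eta=(1+\eta)x+\eta\Delta$. Lemma \ref{lem:aff}(iii) gives $|\Delta|\le y\sqrt{K-1}$. By the Cauchy--Schwarz inequality,
\begin{align*}
|x+\eta|&\le\alpha|x|+(1+\eta-\alpha)|x|+\eta y\sqrt{K-1}\\
&\le\alpha|x|+\big\{(1+\eta-\alpha)^2+\eta^2(K-1)\big\}^{1/2}\sqrt{x^2+y^2}.
\end{align*}
By Lemma \ref{lem:scalar}, the expression in braces is at most $1/(R+\epsilon)$. So $|x+\eta|$ is at most \eqref{eq:lower}, which proves \eqref{eq:meet} and part (i).

\medskip
\textbf{Step 3}. The function $(1+r)^2/(r^2+\epsilon)$ is nonincreasing for $r\ge\epsilon$, so $\Eff(c,\theta)$ is nonincreasing in $|\theta|$. By part (i), the infimum in part (ii) is at least $\Eff(c,\bar\theta)$. This is also true, trivially, when $c=0$.

For the reverse inequality, fix $\gamma>0$. After exchanging the arms if necessary, the set $\mathcal A=\{z:|m(z)-(1-c)|\le\gamma\}$ has positive probability. Take $\theta_0=\bar\theta$, $g=0$, $\tau=1$ and $\lambda_0=\ell$. Let $C=1$ on $\mathcal A$ and $C=0$ elsewhere. As $\ell\to0$, we have $f_d(t\mid z)=\rho^d\{1+o(1)\}1_{\mathcal A}(z)$ uniformly in $t\in(0,1]$ and $z$.

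If $f_d$ is replaced by $\rho^d1_{\mathcal A}$, the pointwise minimizer of the integrand in \eqref{eq:I} does not depend on $t$, so it is attained with $h=0$. Therefore, uniformly over propensity scores $m'$,
\[
I(m')=\ell\{1+o(1)\}\,\E[1_{\mathcal A}(Z)\varphi\{m'(Z)\}],\qquad\varphi(u)=\frac{\rho u(1-u)}{\rho u+1-u}.
\]
The maximum of $\varphi$ is $\rho/(1+\sqrt\rho)^2$, attained at $u=1/(1+\sqrt\rho)$, and $\varphi(1-c)/\max\varphi=\Eff(c,\bar\theta)$. Letting $\ell\to0$ and then $\gamma\to0$ gives the value of the infimum.

Finally, $1/\Eff(c,\bar\theta)$ is proportional to $1/(1-c)+e^{\bar\theta}/c$, which is strictly decreasing on $(0,1/2]$. Since $c=1/2$ only for $m=1/2$, the maximin propensity score is unique. \qed

\begin{remark}
The proof of part (i) uses only that $\kappa h$ is admissible whenever $h$ is. The bound therefore also holds if $h$ is confined to a linear space of bounded functions, as in exponential and piecewise exponential models. Equal censoring cannot be dropped. Without it, the bound $I(m)\ge c_0I^*$ still follows from $\sum_dm_dQ_d\ge c_0\max_dQ_d$, and it is sharp for every $\theta_0$. To see this, follow each control in Step 3 only with probability $q$. This replaces $\rho$ by $\rho/q$ in the limiting efficiency, and $q$ may tend to zero.
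\end{remark}

\subsection{Proof of Theorem \ref{thm:adapt}}

We bound the Fisher information of every adaptive design along one submodel and apply the van Trees inequality. By \eqref{eq:Istar}, there are bounded $h$ and $a$ with $\E\max_dQ_d\{h+a(Z)\mid Z\}<I^*+\gamma$. Put $k(t,d,z)=d-h(t)-a(z)$ and $r=e^{d\theta_0+g(z)}$. Under the parameter $x$, the hazard is $\lambda_0re^{xk}$. The score of one subject is
\[
\delta\,k(X,d,z)-\int_0^Xk\,re^{xk}\,d\Lambda_0.
\]
This is the integral of $k$ with respect to the subject's counting-process martingale. Given $(d,z)$, it has mean zero and variance
\[
j_x(d,z)=\int k^2\,re^{xk}\exp\Big(-\int_0^tre^{xk}\,d\Lambda_0\Big)G(t\mid z)\,d\Lambda_0(t)\le\|k\|_\infty^2.
\]
For small $x$ the integrand is at most $2\|k\|_\infty^2r\exp(-r\Lambda_0/2)$, which is integrable. Dominated convergence gives $j_x(d,z)\to Q_d\{h+a(z)\mid z\}$ as $x\to0$. A second application gives $\E\max_dj_x(d,Z)\le I^*+\gamma$ for all small $x$.

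The likelihood factors for the covariates, the assignments and the censoring do not involve $x$. The score of the whole experiment is thus a sum of $n$ martingale differences with conditional variances $j_x(D_i,Z_i)$. For small $x$, its Fisher information satisfies
\[
\mathcal I_n(x)\le n\,\E\max_dj_x(d,Z)\le n(I^*+\gamma).
\]

The van Trees inequality \citep{gill1995} applies to a likelihood that is absolutely continuous in $x$ with mean-zero score, and to an absolutely continuous prior density $\varpi$ that vanishes at the ends of its compact support. It bounds the Bayes quadratic risk from below by $\{\int\mathcal I_n\varpi+\int(\varpi')^2/\varpi\}^{-1}$. Take $\varpi(x)\propto(1-nx^2/b^2)^2$ on $|x|\le b/\sqrt n$, for which $\int(\varpi')^2/\varpi=10n/b^2$. The maximal risk is at least the Bayes risk, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:orth}}

We show that $\T$ preserves means and is strongly order preserving. Together these properties make it a contraction on propensity scores with a given mean. Note that $\xi\le1/2$ because $\Lambda_0(\tau)\underline f\le p_d\le1$.

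\medskip
\textbf{Step 1}. By \eqref{eq:Gamma},
\[
\T m=m\Big\{1-\frac12\int(1-U_m)f_1\,d\Lambda_0\Big\}+\frac{1-m}2\int U_mf_0\,d\Lambda_0.
\]
This lies in $[0,1]$ because $p_d\le1$. By \eqref{eq:U}, $\E\Gamma_m=\int\{(1-U_m)A-U_mB\}\,d\Lambda_0=0$. Hence $\E\T m=\E m$.

Let $m\le m'$, put $v=\E(m'-m)$, and let $A'$ and $B'$ correspond to $m'$. Then $A'-A\ge\underline fv$, $B-B'\ge\underline fv$ and $A'+B'\le\bar f$. It follows that
\[
U_{m'}-U_m=\frac{(A'-A)B+A(B-B')}{(A+B)(A'+B')}\ge\frac{\underline f}{\bar f}\,v.
\]
Moreover,
\begin{align*}
\T m'-\T m={}&(m'-m)\Big\{1-\frac12\int(1-U_m)f_1\,d\Lambda_0-\frac12\int U_mf_0\,d\Lambda_0\Big\}\\
&+\frac12\int(U_{m'}-U_m)\{m'f_1+(1-m')f_0\}\,d\Lambda_0.
\end{align*}
The first term is nonnegative, so
\begin{equation}\label{eq:order}
\T m'-\T m\ge\xi\,\E(m'-m)\qquad\text{whenever }m\le m'.
\end{equation}

\textbf{Step 2}. Now let $m$ and $m'$ be any two propensity scores with mean $\pi$. Their maximum $m\vee m'$ has mean $\pi+\|m-m'\|_1/2$. Applying \eqref{eq:order} twice gives
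\[
\T(m\vee m')\ge(\T m\vee\T m')+\xi\|m-m'\|_1/2.
\]
Taking expectations and using that $\T$ preserves means, we obtain
\[
\|\T m-\T m'\|_1\le(1-\xi)\|m-m'\|_1.
\]
The propensity scores with mean $\pi$ form a nonempty closed subset of $L^1$ with diameter at most one. Banach's fixed-point theorem gives a unique fixed point $m_\pi^\perp$ and the first bound in part (ii). The fixed points of $\T$ are exactly the orthogonal propensity scores. The other two bounds in part (ii) follow by applying the triangle inequality to
\[
\Gamma_m/2=(m-m_\pi^\perp)-(\T m-\T m_\pi^\perp).
\]

At $m=m_\pi^\perp$, the ratio $U_m/(1-U_m)=A/B$ is within a factor $\bar f/\underline f$ of $\pi/(1-\pi)$. Since $\Gamma_m=0$, we have
\[
\frac{m}{1-m}=\frac{\int U_mf_0\,d\Lambda_0}{\int(1-U_m)f_1\,d\Lambda_0}.
\]
Comparing the two integrands gives the bound on the odds in part (i).

\medskip
\textbf{Step 3}. Take $m=\pi$. Under Condition \ref{con:cens},
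\[
f_1(t\mid z)/f_0(t\mid z)=\rho\exp\{-(\rho-1)\Lambda_0(t)e^{g(z)}\}.
\]
If $\rho=1$ or $g$ is constant, this ratio does not depend on $z$. Then $\pi(1-U_\pi)f_1=(1-\pi)U_\pi f_0$, so $\Gamma_\pi=0$.

Otherwise, let $\bar g_d(t)=\E\{g(Z)f_d(t\mid Z)\}/\E f_d(t\mid Z)$. By \eqref{eq:U} and \eqref{eq:Gamma},
\[
\E\{g(Z)\Gamma_\pi(Z)\}=\int\frac{AB}{A+B}(\bar g_1-\bar g_0)\,d\Lambda_0.
\]
When $\Lambda_0(t)>0$, the ratio $f_1/f_0$ is strictly decreasing in $g(z)$. A nondegenerate random variable has negative covariance with any strictly decreasing function of itself. Applying this to $g(Z)$ under the law of $Z$ weighted by $f_0(t\mid Z)$ gives $\bar g_1(t)<\bar g_0(t)$. Hence $\E\{g(Z)\Gamma_\pi(Z)\}<0$, which proves part (iii). \qed

\subsection{Proof of Proposition \ref{prop:sand}}

The upper bounds come from particular choices in \eqref{eq:I}, and the lower bounds from Lemma \ref{lem:aff}. Taking $h=0$ and $a=m_1p_1/(m_0p_0+m_1p_1)$ gives $I(m)\le\E H_m$. For $m=1/2$, taking $h=1/2$ and $a=0$ gives $\Sigma_{\theta\theta}\le\bar p/4$.

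Lemma \ref{lem:aff}(ii), applied with $w_d=m_d$ wherever $H_m>0$, gives $I(m)\ge\E(H_m/K)$. The first lower bound follows from $K\le\cosh^2(\theta_0/2)$. For $m=1/2$,
\[
\frac{H_{1/2}}K=\frac{p_0p_1}{2(p_0+p_1)}\cdot\frac{\rho(p_0+p_1)^2}{(1+\rho)^2p_0p_1}=\frac{p_0+p_1}{8\cosh^2(\theta_0/2)}.
\]
Taking expectations completes the proof of \eqref{eq:coin}. \qed

\subsection{Proof of Proposition \ref{prop:lin}}

We obtain the upper bound from a constant $h$, and the lower bound from a population with three strata. Let $u=\sqrt{1+1/\rho}$ and $b=\sqrt2/(\sqrt2+u)$. Lemma \ref{lem:aff}(i) gives $p_1\le(p_0+p_1)/u^2$ and $p_0\le(p_0+p_1)/2$. With $h=b$ and $\mu=0$,
\[
\Ilin(m)\le\E\max\{(1-b)^2p_1,\ b^2p_0\}\le\frac{2\bar p}{(\sqrt2+u)^2}=\frac{\omega(\theta_0)\bar p}4.
\]
Since $\Ilin(1/2)\ge I(1/2)$, the upper bound follows from \eqref{eq:coin}.

For the lower bound, take $\tau=1$, $\lambda_0=1$, a scalar covariate and $\beta_0=1$. For $M,N>1$ and $v>0$, let $Z$ take the values $\log M$, $0$ and $-N$ with probabilities proportional to $1$, $vM$ and $e^N/N$. The normalizing constant cancels from information ratios, and we omit it. There is no dropout in the first stratum, and dropout is exponential with rate $M$ in the other two. Let $m$ be zero in the first stratum and one elsewhere. Then
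\[
\Ilin(m)=\inf_{h,\mu}\int_0^1\big\{(h+\mu\log M)^2k_1+(1-h)^2k_2+(1-h+\mu N)^2k_3\big\}\,dt,
\]
where
\[
k_1=Me^{-Mt},\qquad k_2=vM\rho e^{-(\rho+M)t},\qquad k_3=N^{-1}\rho\exp(-\rho e^{-N}t-Mt).
\]

Fix $M$ and $v$, and let $N\to\infty$. The infimum stays bounded, and $k_1$, $k_2$ and $Nk_3$ stay bounded away from zero and infinity. Along near-minimizers, the second term therefore keeps $h$ bounded in $L^2[0,1]$. The third term then forces $\mu=O(N^{-1/2})$. Dropping the third term and minimizing pointwise gives
\[
\liminf_{N\to\infty}\Ilin(m)\ge\int_0^1\frac{k_1k_2}{k_1+k_2}\,dt.
\]
Since $k_2/k_1=v\rho e^{-\rho t}$, the right side tends to $\rho v/(1+\rho v)$ as $M\to\infty$. In the same iterated limit, $2\bar p$ tends to $2+(1+\rho)v$. As $\Ilin(1/2)\le\bar p/4$,
\[
L(\theta_0)\ge\frac{8}{\{1+1/(\rho v)\}\{2+(1+\rho)v\}}.
\]
At $v^2=2/\{\rho(1+\rho)\}$ the denominator is $(\sqrt2+u)^2$, so $L(\theta_0)\ge\omega(\theta_0)$. Taylor expansion of the two bounds gives the last claim. \qed

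\subsection{Proof of Proposition \ref{prop:price}}

We show that orthogonality forces nearly deterministic assignment when two strata have very different risks. Let $\rho>1$, $Z\sim\mathrm{Bernoulli}(1/2)$, $g(Z)=Z\log M$ with $M>1$, $\lambda_0=1$ and $C=\tau=1$. By Theorem \ref{thm:orth}, $m_{1/2}^\perp(0)=q$ and $m_{1/2}^\perp(1)=1-q$ for some $q\in(0,1)$. Put
\[
A_0=q\rho e^{-\rho t},\quad B_0=(1-q)e^{-t},\quad A_1=(1-q)\rho Me^{-\rho Mt},\quad B_1=qMe^{-Mt},
\]
and let $F$ be the sum of these four functions. The risk-set average \eqref{eq:U} is $(A_0+A_1)/F$, so orthogonality at $z=1$ reads
\[
\int_0^1\frac{A_1B_0}F\,dt=\int_0^1\frac{A_0B_1}F\,dt.
\]
The left side is at most $\int_0^1(A_1/B_1)\,dt\le\rho/\{q(\rho-1)M\}$. For $t\le(\log M)/M$ we have $Me^{-Mt}\ge1$, and so $F\le2\rho Me^{-Mt}$. Also $A_0\ge q\rho e^{-\rho}$. The right side is therefore at least $q^2e^{-\rho}(\log M)/(2M)$. Hence
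\[
q^3\le\frac{2\rho e^\rho}{(\rho-1)\log M}\to0\qquad\text{as }M\to\infty.
\]
Proposition \ref{prop:sand} gives $I(m_{1/2}^\perp)\le q$ and $I(1/2)\ge(1-e^{-1})/\{4\cosh^2(\theta_0/2)\}$. The ratio thus tends to zero. \qed

\section{Key lemmas and their proofs}\label{sec:lemmas}

\subsection{Lemma \ref{lem:aff} and its proof}

Lemma \ref{lem:aff} is where proportional hazards and Condition \ref{con:cens} enter the efficiency bound. It expresses a trade-off. The closer the ratio of event probabilities is to the hazard ratio, the more alike the times of observed failures in the two arms must be.

\begin{lemma}\label{lem:aff}
Suppose that Condition \ref{con:cens} holds and $\theta_0\ge0$. Fix $z$ with $p_0>0$ and weights $w_0,w_1>0$, and use the notation \eqref{eq:not}.

\noindent\textup{(i)} $1\le R\le\rho$ and $1\le K\le\cosh^2(\theta_0/2)$.

\noindent\textup{(ii)} $\sum_dw_dQ_d(u)\ge H/K$ for every bounded $u$.

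\noindent\textup{(iii)} $H\Delta^2\le(K-1)W$ for every bounded $h$.
\end{lemma}

\noindent\textit{Proof}. We use the concavity of the event probability in the relative risk. For $s>0$, let
\[
\psi(s)=\int se^g\exp(-se^g\Lambda_0)\,G\,d\Lambda_0=\E\big[1-\exp\{-se^g\Lambda_0(C)\}\mid Z=z\big].
\]
This function is nonnegative, nondecreasing and concave, so $\psi(s)/s$ is nonincreasing. Since $p_0=\psi(1)$ and $p_1=\psi(\rho)$, we get $1\le R\le\rho$. The bounds on $K$ follow because $R/(1+R)^2$ is nonincreasing for $R\ge1$. This proves part (i).

Concavity also gives
\begin{equation}\label{eq:aff}
\int\sqrt{f_0f_1}\,d\Lambda_0=\frac{2\sqrt\rho}{1+\rho}\,\psi\Big(\frac{1+\rho}2\Big)\ge\frac{\sqrt\rho}{1+\rho}(p_0+p_1)=\sqrt{\frac{p_0p_1}K}.
\end{equation}
Minimizing over $u(t)$ at each $t$, and then applying the Cauchy--Schwarz inequality and \eqref{eq:aff}, we obtain
\[
\sum_dw_dQ_d(u)\ge\int_{\{G>0\}}\frac{w_0w_1f_0f_1}{w_0f_0+w_1f_1}\,d\Lambda_0\ge\frac{w_0w_1\big(\int\sqrt{f_0f_1}\,d\Lambda_0\big)^2}{w_0p_0+w_1p_1}\ge\frac HK.
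\]
This is part (ii).

Part (iii) is trivial if $\Delta=0$. Otherwise, part (ii) and \eqref{eq:minb} give
\[
\frac HK\le\min_s\{H(1-s\Delta)^2+s^2W\}=\frac{HW}{H\Delta^2+W},
\]
and rearranging proves the claim. \qed

The passage from \eqref{eq:aff} to part (iii) is a weighted form of a known bound on a difference of means by the Hellinger affinity; see \citet{nishiyama2020}.

\subsection{Lemma \ref{lem:scalar} and its proof}

Lemma \ref{lem:scalar} shows that the trade-off in Lemma \ref{lem:aff} is least favorable at the rare-event endpoint $R=\rho$.

\begin{lemma}\label{lem:scalar}
Let $0<\epsilon\le1\le R\le\rho$. Put $\alpha=\sqrt{R/(R+\epsilon)}$ and $1+\eta=(1+\sqrt\rho)/\sqrt{\rho+\epsilon}$, and let $K$ be as in \eqref{eq:not}. Then
\[
(1+\eta-\alpha)^2+\eta^2(K-1)\le\frac1{R+\epsilon}.
\]
\end{lemma}

\noindent\textit{Proof}. At $R=\rho$ we have $K=1$ and $1+\eta-\alpha=1/\sqrt{\rho+\epsilon}$, so equality holds. We rewrite the claim so that one side is free of $R$ and the other is monotone in $R$. Put
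\[
\zeta=\frac{2\epsilon(1+\eta)}{1+\epsilon}-1.
\]
Because $1-\alpha=\epsilon/\{(R+\epsilon)(1+\alpha)\}$, the claim is equivalent to
\[
\eta^2K\le\frac1{R+\epsilon}-(1-\alpha)(1-\alpha+2\eta)=\frac{(1+\epsilon)(\alpha-\zeta)}{(R+\epsilon)(1+\alpha)}.
\]
Multiplying by $(1+R)^2/R$ and using $R=\alpha^2(R+\epsilon)$ turns this into
\begin{equation}\label{eq:mono}
\frac{\eta^2(1+\rho)^2}\rho\le(1+\epsilon)\Big(\frac{1+R}{R+\epsilon}\Big)^2\phi(\alpha),\qquad\phi(\alpha)=\frac{\alpha-\zeta}{\alpha^2(1+\alpha)}.
\end{equation}
It suffices to show that the right side of \eqref{eq:mono} is nonincreasing in $R\ge1$ for fixed $\rho$ and $\epsilon$. The ratio $(1+R)/(R+\epsilon)$ is nonincreasing, while $\alpha$ is increasing in $R$ and is at least $1/\sqrt2$. So we need only show that $\phi$ is positive and nonincreasing on $[1/\sqrt2,1]$.

The Cauchy--Schwarz inequality gives $(1+\sqrt\rho)^2\le(\rho+\epsilon)(1+1/\epsilon)$. Hence
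\[
\zeta\le2\sqrt{\frac\epsilon{1+\epsilon}}-1\le\sqrt2-1<\frac1{\sqrt2},
\]
and $\phi$ is positive. The derivative $\phi'(\alpha)$ has the sign of
\[
\zeta-\alpha\,\frac{1+2\alpha}{2+3\alpha}.
\]
The subtracted term is a product of two positive increasing functions of $\alpha$, and it equals $\sqrt2-1$ at $\alpha=1/\sqrt2$. Thus $\phi'\le0$ on $[1/\sqrt2,1]$, which proves the lemma. \qed

\end{document}
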